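# Two-Sided Online Bounds for Bayesian Logistic Regression: The Exact Worst-Case Error of Laplace's Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the logloss of Bayesian logistic regression on individual, possibly adversarial, sequences. For Gaussian linear regression, the Bayesian loss is exactly the penalized loss of the maximum a posteriori (MAP) estimate plus a log-determinant. For logistic regression, the same expression is Laplace's approximation, whose usual justification needs many well-behaved examples. We bound its error on every sequence, of any length. With $n$ parameters, inputs in the unit ball and prior variance $\nu^2$, the absolute error is at most $n\varepsilon(\nu)$, where

$$\varepsilon(\nu)=\max_{a>0}\left\{\frac12\log\frac{e^a-1}{a}-\frac{e^a-1-a}{\nu^2}\right\}\le\frac{\nu^2}{32}.$$

For every $\nu$, this constant is the best possible. We also give data-dependent bounds with sharp constants, which extend Stirling's inequality to arbitrary designs. For probit regression the error is unbounded. Finally, we show that on a single round the MAP and Bayesian losses can differ by a factor $e^{\Theta(\sqrt n)}$, and no more.

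## 1 Introduction

Bayesian predictors enjoy strong guarantees even when their modeling assumptions fail. Kakade and Ng (2004) showed that, for a generalized linear model of bounded curvature, Bayesian model averaging (BMA) loses at most $O(n\log T)$ more than the best penalized parameter on any sequence of $T$ examples. For Gaussian linear regression there is an identity behind this bound: the excess loss *equals* half the log-determinant of the posterior precision relative to the prior precision. A case of this identity drives their proof that Bayes is optimal for that model.

We ask how much of the identity survives in logistic regression when an adversary picks the data. The natural candidate uses the Hessian at the MAP estimate, and is known as Laplace's approximation. There is reason to distrust it. The logistic loss has no uniform lower bound on its curvature, so the posterior can be far from Gaussian however large $T$ is. The known regret bounds allow an error of order $n\log T$, as large as the quantity being approximated.

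We show that the error is bounded independently of $T$, and we determine its exact worst-case value per dimension for every prior variance. Thus one convex program gives the regret of BMA on any particular sequence, from above and from below. For $\nu\le 1/2$, the error is at most $n/128$ nats.

Work in the online setting has concentrated on upper bounds (Kakade et al., 2005; Foster et al., 2018) and on minimax regret (Shamir, 2020; Jacquet et al., 2021; Chardon et al., 2026). A minimax lower bound shows that some sequence is costly, whereas ours applies to each sequence. Laplace's method has its own large literature, both in fixed dimension (Tierney and Kadane, 1986; Clarke and Barron, 1990) and in growing dimension (Shun and McCullagh, 1995; Barber et al., 2015; Spokoiny, 2022; Kasprzak et al., 2022). Under conditions on higher derivatives, Katsevich (2024) expands the integral when $n^2\ll T$, and Katsevich and Katsevich (2026) expand its logarithm nearly up to $n\approx T$. These results cover more models than ours, but they require a concentrated posterior. We know of no earlier two-sided bound for logistic regression that is uniform over all data sets and sample sizes.

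One side of our argument is the variational method of Kakade and Ng, with a new choice of covariance. The other adapts Ball's (1989) use of the Brascamp–Lieb inequality for sections of the cube. The closest result in spirit is that of Barvinok and Rudelson (2024), who approximate the volume of any polyhedron, within a factor exponential in its codimension, by a determinant formula at the solution of a convex program.

We also compare MAP and BMA round by round. Kakade and Ng sketch a proof that, for $n=1$ and $\nu\le1/2$, MAP never loses more than four times what BMA loses on a round, and they describe the general case as analogous. It turns out that the best such factor grows like $e^{\Theta(\sqrt n)}$. Their cumulative bound for MAP remains correct.

## 2 Bayesian Model Averaging

We now compare the loss of BMA with Laplace's formula. Let $S=\{(x_1,y_1),\dots,(x_T,y_T)\}$ be any sequence with $x_t\in\mathbb R^n$, $\|x_t\|\le1$ and $y_t\in\{0,1\}$. Write $\sigma(z)=1/(1+e^{-z})$ and $f_y(z)=\log(1+e^z)-yz$. The loss and penalized loss of a parameter $\theta$ are

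$$L_\theta(S)=\sum_{t=1}^Tf_{y_t}(\theta^\top x_t),\qquad V(\theta)=L_\theta(S)+\frac{\|\theta\|^2}{2\nu^2}.$$

BMA starts from the prior $p_0=\mathcal N(0,\nu^2I_n)$ and predicts each label by averaging over the current posterior. By the chain rule, its cumulative logloss is the negative log marginal likelihood:

$$L_{\rm BMA}(S)=-\log\left((2\pi\nu^2)^{-n/2}\int e^{-V(\theta)}d\theta\right).$$

Let $\hat\theta$ be the MAP estimate, which minimizes $V$. Define

$$q_t=\sigma(\hat\theta^\top x_t),\qquad w_t=q_t(1-q_t),\qquad H=\sum_tw_tx_tx_t^\top,\qquad A=\nu^{-2}I_n+H.$$

Our object of study is the error of Laplace's formula,

$$\Delta(S)=L_{\rm BMA}(S)-V(\hat\theta)-\frac12\log\det(I_n+\nu^2H).$$

The same definition applies to other convex models, with $H$ the Hessian of $L_\theta(S)$ at $\hat\theta$. For Gaussian linear regression, $\Delta(S)=0$ for all $S$.

We use two further quantities: the variance $s_t^2=x_t^\top A^{-1}x_t$ of the $t$-th logit under $\mathcal N(\hat\theta,A^{-1})$, and the leverage $\tau_t=w_ts_t^2$. They satisfy $s_t\le\nu$ and

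$$\sum_t\tau_t={\rm tr}(HA^{-1})=n-\nu^{-2}\,{\rm tr}A^{-1}<n.\tag{1}$$

An example with $x_t=0$ does not affect $\Delta$, so we assume that $T\ge1$ and that all inputs are nonzero.

### 2.1 Two Useful Bounds

The first lemma bounds $\Delta$ from above. It follows the proof of Theorem 2.2 of Kakade and Ng (2004), except that it uses the curvature at $\hat\theta$ in place of the largest curvature.

**Lemma 2.1:** *For all $S$ and all positive definite $\Sigma$,*

$$\Delta(S)\le\sum_tw_t\left(e^{x_t^\top\Sigma x_t/2}-1\right)+\frac{{\rm tr}\,\Sigma}{2\nu^2}-\frac n2-\frac12\log\det(A\Sigma).$$

**Proof:** Lemma 2.1 of Kakade and Ng states that $L_{\rm BMA}(S)\le E_{\theta\sim Q}L_\theta(S)+KL(Q\|p_0)$ for every distribution $Q$. Take $Q=\mathcal N(\hat\theta,\Sigma)$, for which

$$KL(Q\|p_0)=\frac{\|\hat\theta\|^2+{\rm tr}\,\Sigma}{2\nu^2}-\frac n2-\frac12\log\det(\Sigma/\nu^2).$$

With $z=\hat\theta^\top x_t$ and $f=f_{y_t}$, direct calculation gives

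$$f(z+u)+f(z-u)-2f(z)=\log\bigl(1+2w_t(\cosh u-1)\bigr)\le2w_t(\cosh u-1).\tag{2}$$

Averaging over $u\sim\mathcal N(0,x_t^\top\Sigma x_t)$ shows that $Ef(z+u)\le f(z)+w_t(e^{x_t^\top\Sigma x_t/2}-1)$. Sum over $t$ and subtract $V(\hat\theta)+\frac12\log\det(\nu^2A)$. $\square$

For the other direction we need an upper bound on the marginal likelihood. A quadratic lower bound on each loss is unavailable, since $f_y$ grows only linearly. We instead use the geometric Brascamp–Lieb inequality (Brascamp and Lieb, 1976a; Ball, 1989). It states that if unit vectors $v_j$ and weights $c_j>0$ satisfy $\sum_jc_jv_jv_j^\top=I_n$, then for all integrable $g_j\ge0$,

$$\int_{\mathbb R^n}\prod_jg_j(v_j^\top\xi)^{c_j}\,d\xi\le\prod_j\left(\int_{\mathbb R}g_j\right)^{c_j}.\tag{3}$$

With the leverages as weights, each example contributes a Beta integral.

**Lemma 2.2:** *For all $S$,*

$$-\Delta(S)\le\sum_t\tau_t\min\left\{\frac{s_t^2}{12},\ \frac12\log\left(1+\frac{s_t^2}4\right)\right\}.$$

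**Proof:** Let $D_t(u)=\log(1-q_t+q_te^u)-q_tu$. This is the $t$-th loss minus its tangent line at $\hat\theta^\top x_t$. Since $\nabla V(\hat\theta)=0$, substituting $\theta=\hat\theta+A^{-1/2}\xi$ gives

$$e^{-\Delta(S)}=(2\pi)^{-n/2}\int\exp\left(-\frac{\xi^\top A^{-1}\xi}{2\nu^2}-\sum_tD_t(s_tv_t^\top\xi)\right)d\xi,$$

where $v_t=A^{-1/2}x_t/s_t$ is a unit vector. By the definition of $A$,

$$\sum_t\tau_tv_tv_t^\top+\nu^{-2}A^{-1}=I_n.$$

Apply (3) to the following system. Each $v_t$ has weight $\tau_t$ and function $g_t(u)=\exp(-D_t(s_tu)/\tau_t)$. Each vector in an orthonormal eigenbasis of $\nu^{-2}A^{-1}$ has its eigenvalue as weight and function $e^{-u^2/2}$. The weights sum to $n$, so

$$-\Delta(S)\le\sum_t\tau_t\log\left(\frac1{\sqrt{2\pi}}\int g_t\right).\tag{4}$$

Fix $t$, and put $\alpha=q_t/\tau_t$ and $\beta=(1-q_t)/\tau_t$. Then $1/\alpha+1/\beta=s_t^2$. The substitution $r=q_te^u/(1-q_t)$ yields

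$$s_t\int g_t=\int\frac{e^{\alpha u}\,du}{(1-q_t+q_te^u)^{\alpha+\beta}}=\frac{\Gamma(\alpha)\Gamma(\beta)}{\Gamma(\alpha+\beta)\,q_t^\alpha(1-q_t)^\beta}.$$

Define Stirling's remainder $\mu$ by $\Gamma(z)=\sqrt{2\pi}\,z^{z-1/2}e^{-z+\mu(z)}$. The logarithm in (4) is then exactly

$$\mu(\alpha)+\mu(\beta)-\mu(\alpha+\beta).\tag{5}$$

The classical bounds $0<\mu(z)<1/(12z)$, valid for all $z>0$, show that (5) is at most $s_t^2/12$.

For the second estimate, let $\rho(z)=\frac12\log(1+\frac1{4z})-\mu(z)$, and let $\psi=\Gamma'/\Gamma$. Since $\psi'(z+1)=\sum_{k\ge1}(z+k)^{-2}\le(z+\frac12)^{-1}$, the difference $\psi(z+1)-\log(z+\frac12)$ decreases to its limit $0$ and is nonnegative. Hence

$$\rho'(z)=\frac{1/2}{z+1/4}+\log z-\psi(z+1)\le\frac{1/2}{z+1/4}-\int_z^{z+1/2}\frac{du}u\le0,$$

where the last step is convexity of $1/u$. So $\rho$ decreases to $0$, and $\rho(\alpha+\beta)\le\rho(\alpha)+\rho(\beta)$. It follows that (5) is at most

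$$\frac12\log\frac{(1+\frac1{4\alpha})(1+\frac1{4\beta})}{1+\frac1{4(\alpha+\beta)}}=\frac12\log\frac{1+\frac{s_t^2}4\bigl(1+\frac1{4(\alpha+\beta)}\bigr)}{1+\frac1{4(\alpha+\beta)}}\le\frac12\log\left(1+\frac{s_t^2}4\right).\qquad\square$$

### 2.2 Two-Sided Bounds for Logistic Regression

Our first theorem depends only on quantities computed from the MAP fit. It does not use the assumption $\|x_t\|\le1$.

**Theorem 2.3:** *For all $S$,*

$$-\frac1{12}\sum_tw_ts_t^4\ \le\ \Delta(S)\ \le\ \sum_tw_t\left(e^{s_t^2/2}-1-\frac{s_t^2}2\right).\tag{6}$$

*Moreover, with $s=\max_ts_t$,*

$$|\Delta(S)|\le\frac n2\log\left(1+\frac{s^2}4\right).\tag{7}$$

The left side of (6) is Stirling's inequality for an arbitrary design, and its constant is sharp. Take $n=1$ and $x_t=1$, with $k$ ones and $m$ zeros as labels, and let $\nu\to\infty$. Then $-\Delta\to\mu(k)+\mu(m)-\mu(k+m)$, while $\sum_tw_ts_t^4\to1/k+1/m$. The ratio approaches $1/12$ when $m\gg k\gg1$. Section 2.3 shows that the constant $1/4$ in (7) is sharp too.

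If the data are well conditioned, with $H\succeq\lambda(T/n)I_n$, then (7) gives $|\Delta|\le n^2/(8\lambda T)$. This is the familiar rate, with an explicit constant and no restriction relating $n$ to $T$.

There is also a dimension-free consequence, since $\sum_t\tau_t\le\log\det(I_n+\nu^2H)$. For $\nu\le1/2$, (6) gives $|\Delta|\le0.033\sum_t\tau_t$. The regret $L_{\rm BMA}(S)-V(\hat\theta)$ is therefore always within 7% of $\frac12\log\det(I_n+\nu^2H)$.

**Proof:** Both lower bounds on $\Delta$ follow from Lemma 2.2 and (1). For the upper bounds, take $\Sigma=rA^{-1}$ in Lemma 2.1. Using (1),

$$\Delta(S)\le\sum_tw_t\left(e^{rs_t^2/2}-1-\frac{rs_t^2}2\right)+\frac n2(r-1-\log r).$$

The choice $r=1$ proves (6). Now let $u=s^2/2$. The function $z\mapsto(e^{rz}-1-rz)/z$ is increasing on $z>0$, and $\sum_t\tau_t\le n$. So the sum is at most $\frac n2(e^{ru}-1-ru)/u$. For $r=\log(1+u)/u$ this equals $\frac n2(1-r)$, leaving $\Delta(S)\le-\frac n2\log r$. Finally, $\log(1+u)\ge u/(1+u/2)$ gives $1/r\le1+s^2/4$. $\square$

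We now turn to the worst case. Recall the definition

$$\varepsilon(\nu)=\max_{a>0}\left\{\frac12\log\frac{e^a-1}a-\frac{e^a-1-a}{\nu^2}\right\}.\tag{8}$$

The expression in braces starts from $0$ with slope $1/4$ and tends to $-\infty$. So the maximum is attained, and a maximizer satisfies

$$\frac{e^a}{e^a-1}-\frac1a=\frac{2(e^a-1)}{\nu^2}.\tag{9}$$

**Theorem 2.4:** *For all $n$, $T$ and $\nu>0$, and all $S$ with $\|x_t\|\le1$,*

$$\left|L_{\rm BMA}(S)-\min_\theta\left(L_\theta(S)+\frac{\|\theta\|^2}{2\nu^2}\right)-\frac12\log\det(I_n+\nu^2H)\right|\le n\,\varepsilon(\nu)\le\frac{n\nu^2}{32}.$$

Equation (9) gives $a\sim\nu^2/4$ as $\nu\to0$, and $e^a\sim\nu^2/2$ as $\nu\to\infty$. Hence $\varepsilon(\nu)\sim\nu^2/32$ for small $\nu$, and $\varepsilon(\nu)=\log\nu-\frac12\log\log\nu+O(1)$ for large $\nu$. The worst-case error is thus governed by the width of the prior. This agrees with the experiments of Kuss and Rasmussen (2005), in which Laplace's approximation deteriorates as the prior variance grows.

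**Proof:** To bound $\Delta$ from above, use Lemma 2.1 with the matrix logarithm

$$\Sigma=2\log\left(I_n+\tfrac12A^{-1}\right).$$

Write the eigenvalues of $\Sigma$ as $2a_i$, so that those of $A^{-1}$ are $2(e^{a_i}-1)$. The function $e^z-1$ is convex and vanishes at $0$, and $\|x_t\|\le1$. Jensen's inequality in the eigenbasis therefore gives

$$e^{x_t^\top\Sigma x_t/2}-1\le x_t^\top(e^{\Sigma/2}-I_n)x_t=s_t^2/2.$$

Combining this with (1),

$$\Delta(S)\le-\frac12\log\det(A\Sigma)-\frac{{\rm tr}(A^{-1}-\Sigma)}{2\nu^2}=\sum_{i=1}^n\left(\frac12\log\frac{e^{a_i}-1}{a_i}-\frac{e^{a_i}-1-a_i}{\nu^2}\right)\le n\varepsilon(\nu).$$

To bound $\Delta$ from below, let $\lambda_i$ be the eigenvalues of $HA^{-1}$. Their average is $\tau=\frac1n\sum_t\tau_t\in(0,1)$. By Cauchy–Schwarz, $s_t^4\le x_t^\top A^{-2}x_t$. Since $A^{-1}=\nu^2(I_n-HA^{-1})$,

$$\sum_t\tau_ts_t^2\le{\rm tr}(HA^{-2})=\nu^2\sum_i\lambda_i(1-\lambda_i)\le n\nu^2\tau(1-\tau).$$

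Lemma 2.2 and concavity of the logarithm now give

$$-\Delta(S)\le\frac{n\tau}2\log\left(1+\frac{\nu^2(1-\tau)}4\right).$$

We compare this with (8). Choose $a$ so that $e^a-1=\tau\nu^2/2$, and put $r=a/(e^a-1)$. Then $1/r=\int_0^1e^{az}dz\ge e^{a/2}$. Using $\log z\le z-1$,

$$
\begin{aligned}
\tau\log\left(1+\frac{\nu^2(1-\tau)}4\right)&=\tau\log\left(r+\frac{(1-\tau)a}{2\tau}\right)-\tau\log r\\
&\le-\tau(1-r)+(1-\tau)\frac a2-\tau\log r\\
&\le-\tau(1-r)-\log r\\
&=\log\frac{e^a-1}a-\frac{2(e^a-1-a)}{\nu^2}\ \le\ 2\varepsilon(\nu).
\end{aligned}
$$

It remains to check that $\varepsilon(\nu)\le\nu^2/32$. By the arithmetic-geometric mean inequality and $\sinh z\le ze^{z^2/6}$, every $a>0$ satisfies

$$\frac{\nu^2}{32}+\frac{e^a-1-a}{\nu^2}\ge\frac14\sqrt{2(e^a-1-a)}\ge\frac a4+\frac{a^2}{48}\ge\frac12\log\frac{e^a-1}a.\qquad\square$$

Theorems 2.3 and 2.4 also hold for Poisson regression, whose unbounded curvature puts it outside the scope of Kakade and Ng's theorem. There $w_t=e^{\hat\theta^\top x_t}$, and the second difference in (2) equals $2w_t(\cosh u-1)$. The Beta integral becomes a Gamma integral, so (5) is replaced by $\mu(s_t^{-2})$. This obeys the same two estimates because $\rho\ge0$.

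### 2.3 A Matching Lower Bound

The next theorem shows that the constant $\varepsilon(\nu)$ is exact. The adversary spends one coordinate on creating an offset. It then presents many examples that the MAP estimate classifies very confidently, whose curvature grows quickly away from $\hat\theta$.

**Theorem 2.5:** *For every $\nu>0$,*

$$\lim_{n\to\infty}\frac1n\sup_S|\Delta(S)|=\lim_{n\to\infty}\frac1n\sup_S\Delta(S)=\varepsilon(\nu),$$

*where $S$ ranges over finite sequences in dimension $n$ with $\|x_t\|\le1$.*

**Proof:** By Theorem 2.4, it suffices to bound $\sup_S\Delta(S)$ from below. Write $n=d+1$ and $\theta=(\theta_0,\phi)$. We take three limits in turn.

*Fixing the offset.* Consider a block of $j+1$ examples with input $(1,0)$, of which $j\ge3$ have label $1$. Its loss $g(\theta_0)$ has $g''>0$ and is minimized at $B=\log j>1$. Let $S$ contain $M$ copies of this block. In addition, for each $\omega\in\{-1,1\}^d$, let $S$ contain $K$ examples with label $1$ and unit input

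$$\left(B^{-1/2},\ \sqrt{(1-1/B)/d}\ \omega\right).$$

When $\theta_0=B$, the additional examples have total loss

$$W(\phi)=K\sum_\omega f_1\left(\sqrt B+\sqrt{(1-1/B)/d}\ \omega^\top\phi\right).$$

This function is even and convex, so it is minimized at $0$.

Write $V=Mg+U$, where $U$ does not depend on $M$, and let $M\to\infty$. The minimizer $\hat\theta$ lies in the compact set $\{U\le U(B,0)\}$ and satisfies $g(\hat\theta_0)-g(B)=O(1/M)$. Therefore

$$\hat\theta\to(B,0),\qquad V(\hat\theta)-Mg(B)\to U(B,0),\qquad\det A\sim Mg''(B)\det\bigl(\nu^{-2}I_d+\nabla^2W(0)\bigr).$$

The function $\theta_0\mapsto\int e^{-U}d\phi$ is continuous, bounded and integrable. So the classical one-dimensional Laplace method gives

$$\int e^{-V}d\theta\sim e^{-Mg(B)}\sqrt{\frac{2\pi}{Mg''(B)}}\int e^{-U(B,\phi)}d\phi.$$

Together these show that

$$\Delta(S)\to-\log E\,e^{-(W(\phi)-W(0))}-\frac12\log\det\bigl(I_d+\nu^2\nabla^2W(0)\bigr),\tag{10}$$

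where $\phi\sim\mathcal N(0,\nu^2I_d)$.

*Sending the offset to infinity.* Fix $h>0$, put $K=\lceil(hd/\nu^2)2^{-d}e^{\sqrt B}\rceil$, and let $j\to\infty$. Both $f_1(z)$ and $f_1''(z)$ are asymptotic to $e^{-z}$ as $z\to\infty$. Hence $\nu^2\nabla^2W(0)\to hI_d$, and pointwise

$$W(\phi)\to\frac{hd}{\nu^2}e^{Y},\qquad\text{where }Y=\sum_{i=1}^d\log\cosh(\phi_i/\sqrt d).$$

By bounded convergence in (10),

$$\sup_S\Delta(S)\ge-\log E\exp\left(-\frac{hd}{\nu^2}(e^Y-1)\right)-\frac d2\log(1+h).$$

*Sending the dimension to infinity.* For any $a>0$ we have $e^Y\ge e^a(1+Y-a)$. After this replacement the expectation factorizes, and

$$\frac1d\sup_S\Delta(S)\ge\frac h{\nu^2}(e^a-1-ae^a)-\log E\exp\left(-\frac{he^a}{\nu^2}\,d\log\cosh\frac{\phi_1}{\sqrt d}\right)-\frac12\log(1+h).$$

As $d\to\infty$, we have $d\log\cosh(\phi_1/\sqrt d)\to\phi_1^2/2$. By bounded convergence, the right side tends to

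$$\frac12\log\frac{1+he^a}{1+h}+\frac h{\nu^2}(e^a-1-ae^a).\tag{11}$$

Let $a$ be a maximizer in (8), and define $h$ by $1+h=\nu^2/(2(e^a-1))$. The left side of (9) is less than $1$, so $h>0$. Equation (9) also gives $1+he^a=\nu^2/(2a)$. Consequently

$$\frac{1+he^a}{1+h}=\frac{e^a-1}a,\qquad h(e^a-1)=\frac{\nu^2}2-(e^a-1),\qquad hae^a=\frac{\nu^2}2-a.$$

Substituting these into (11) gives $\varepsilon(\nu)$. $\square$

In this construction $s^2\to\nu^2/(1+h)$. Taking $h$ large and $a=s^2/2$ makes (11) asymptotic to $s^2/8$, so the constant $1/4$ in (7) cannot be lowered.

The extremal sequences are very long, but an error proportional to $n$ already occurs with $T=2n$. If each coordinate vector appears once with each label, then every coordinate contributes the same negative amount to $\Delta$. We have not determined the best constant for $-\Delta$ alone.

One might expect bounded curvature, the hypothesis of Kakade and Ng, to be enough for a result like Theorem 2.4. Probit regression has $0<f_y''<1$ and shows that it is not.

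**Proposition 2.6:** *For probit regression with $n=2$ and any $\nu>0$, $\sup_S\Delta(S)=\infty$.*

**Proof:** Here $f_1(z)=f_0(-z)=-\log\Phi(z)$, where $\Phi$ is the standard normal distribution function. The derivation of (10) is unchanged, with $d=1$ and $B=\Phi^{-1}(j/(j+1))$ for large $j$. Fix $\eta>0$ and take $K=\lceil1/f_1(\sqrt B-\eta)\rceil$. As $z\to\infty$, we have $f_1(z)\sim\Phi'(z)/z$ and $f_1''(z)\sim z\Phi'(z)$. So as $j\to\infty$, $W''(0)\to0$, while $W(\phi)$ tends to $0$ for $|\phi|<\eta$ and to $\infty$ for $|\phi|>\eta$. Thus (10) tends to $-\log P(|\phi|<\eta)$, which is unbounded as $\eta\to0$. $\square$

## 3 MAP Estimation

We have seen that the MAP fit nearly determines the cumulative loss of BMA. We now ask how well the MAP prediction matches a single BMA prediction. After observing $S$, let $x$ be a new input with $\|x\|\le1$. The two algorithms predict with logits

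$$z_{\rm MAP}(x)=\hat\theta^\top x,\qquad z_{\rm BMA}(x)=\sigma^{-1}\bigl(E\,\sigma(\theta^\top x)\bigr),$$

where $E$ now denotes the posterior expectation. On label $y$ they suffer $\ell_{\rm MAP}=f_y(z_{\rm MAP})$ and $\ell_{\rm BMA}=f_y(z_{\rm BMA})$. Throughout this section, $\kappa=\min\{\nu,\nu^2/\sqrt2\}$.

### 3.1 An Upper Bound for a Single Round

The discrepancy is again bounded independently of $T$. The proof uses $|\sigma''|\le\sigma'$, the self-concordance property studied by Bach (2010).

**Theorem 3.1:** *For all $S$, all $\|x\|\le1$ and both labels,*

$$\left|\log\frac{\ell_{\rm MAP}}{\ell_{\rm BMA}}\right|\le|z_{\rm MAP}(x)-z_{\rm BMA}(x)|\le\kappa\sqrt n+\frac{\nu^2}2.$$

For $\nu\le1/2$, this proves the inequality $\ell_{\rm MAP}\le4\ell_{\rm BMA}$ in all dimensions $n\le50$.

**Proof:** The first inequality holds because $|f_y'|\le f_y$. For the second, we pass through the posterior mean $\bar\theta=E\theta$.

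Since $\nabla^2V\succeq\nu^{-2}I_n$, every exponential tilt of the posterior has covariance at most $\nu^2I_n$ (Brascamp and Lieb, 1976b). Hence $\log Ee^{\theta^\top x}\le\bar\theta^\top x+\nu^2/2$. Also $\sigma(z)$ is a concave function of $e^z$, so $E\sigma(\theta^\top x)\le\sigma(\log Ee^{\theta^\top x})$. Applying both facts to $x$ and to $-x$ gives

$$|z_{\rm BMA}(x)-\bar\theta^\top x|\le\nu^2/2.\tag{12}$$

It remains to show that $\|\bar\theta-\hat\theta\|\le\kappa\sqrt n$. Integration by parts gives $E\nabla V=0$ and

$$E\,(\theta-v)^\top\nabla V(\theta)=n\quad\text{for every }v\in\mathbb R^n.\tag{13}$$

With $v=\hat\theta$, strong convexity yields the standard bound $\|\bar\theta-\hat\theta\|^2\le E\|\theta-\hat\theta\|^2\le n\nu^2$.

For the other bound, let $m_t=\theta^\top x_t$, $\bar m_t=\bar\theta^\top x_t$, $\hat m_t=\hat\theta^\top x_t$ and $b_t=z_{\rm BMA}(x_t)$. Taking the inner product of $E\nabla V-\nabla V(\hat\theta)=0$ with $\bar\theta-\hat\theta$,

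$$\frac{\|\bar\theta-\hat\theta\|^2}{\nu^2}=\sum_t(\bar m_t-\hat m_t)\bigl(\sigma(\hat m_t)-\sigma(b_t)\bigr).$$

A term is positive only if $\hat m_t$ lies between $\bar m_t$ and $b_t$. By (12), it is then at most $\frac{\nu^2}2|E\sigma(m_t)-\sigma(\bar m_t)|$. Taylor's formula with integral remainder and $|\sigma''|\le\sigma'$ give

$$|\sigma(m_t)-\sigma(\bar m_t)-\sigma'(\bar m_t)(m_t-\bar m_t)|\le(m_t-\bar m_t)\bigl(\sigma(m_t)-\sigma(\bar m_t)\bigr).$$

Taking expectations, $|E\sigma(m_t)-\sigma(\bar m_t)|\le{\rm Cov}(m_t,\sigma(m_t))$. By (13) with $v=\bar\theta$, these covariances sum to $n-E\|\theta-\bar\theta\|^2/\nu^2\le n$. Hence $\|\bar\theta-\hat\theta\|^2\le n\nu^4/2$. $\square$

### 3.2 A Lower Bound for a Single Round

The term $\kappa\sqrt n$ is necessary, in its dependence on both $n$ and $\nu$. Skewness separates the posterior mean from the mode (see Katsevich, 2023, for its role in regular models), and one input can collect this effect from all coordinates.

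**Theorem 3.2:** *There is an absolute constant $c>0$ such that, for all $\nu>0$ and $n\ge2$, some sequence $S$ of length $O_\nu(n)$ and some unit vector $x$ satisfy*

$$z_{\rm MAP}(x)\le-c\kappa\sqrt n,\qquad z_{\rm BMA}(x)\ge c\kappa\sqrt n-\frac{\nu^2}2.$$

For large $n$ the two algorithms are confident of opposite labels. On label $1$, MAP loses at least $c\kappa\sqrt n$, while BMA loses at most $\exp(\nu^2/2-c\kappa\sqrt n)$. Together with Theorem 3.1, this shows that the worst ratio of their losses is $e^{\Theta(\sqrt n)}$ for every fixed $\nu$.

**Proof:** Start in one dimension, with $k=\lceil\nu^{-2}\rceil$ copies of the example $(1,1)$. The posterior mode $a>0$ solves $a=k\nu^2\sigma(-a)$. Let $G(u)=V(a+u)-V(a)$. The posterior mean is $a+\delta$, where

$$\delta=\frac{\int_0^\infty u\,(e^{-G(u)}-e^{-G(-u)})\,du}{\int_{\mathbb R}e^{-G(u)}\,du}.$$

For $u>0$ we have $G''(-u)-G''(u)=k(\sigma'(a-u)-\sigma'(a+u))>0$. Integrating twice gives $G(-u)>G(u)$, so $\delta>0$.

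We claim that $\delta$ is at least an absolute constant times $\kappa$. If $\nu\le1$, then $k\nu^2\in[1,2]$, $a\in[\frac13,1]$ and $G(u)\le u^2/\nu^2$. Since $\sigma''$ is negative and bounded away from zero on $[\frac16,\frac76]$, we also have $G(-u)-G(u)\ge c_1u^3/\nu^2$ for $0\le u\le\frac16$, with $c_1>0$ absolute. The range $0\le u\le\nu/6$ therefore contributes at least a constant times $\nu^3$ to the numerator. The denominator is at most $\sqrt{2\pi}\nu$, which proves the claim in this case.

If $\nu\ge1$, then $k=1$ and $\delta/\nu$ is positive and continuous in $\nu$. As $\nu\to\infty$, we have $a=O(\log\nu)$, and the posterior mean of $\theta/\nu$ tends to the half-normal mean $\sqrt{2/\pi}$. So $\delta/\nu$ is bounded away from zero, and the claim follows.

Next, choose a second one-dimensional sequence whose posterior mean and mode both lie within $\delta/4$ of $a+\delta/2$. To obtain one, take a block with input $1$ whose label frequency has logit within $\delta/8$ of $a+\delta/2$, and repeat it often enough.

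Let $m=\lfloor n/2\rfloor$. Place the first sequence on each of the coordinate vectors $e_1,\dots,e_m$, and the second on each of $e_{m+1},\dots,e_{2m}$. The posterior is then a product. For $x=(2m)^{-1/2}\sum_{i=1}^m(e_i-e_{m+i})$,

$$\hat\theta^\top x\le-\frac\delta4\sqrt{m/2},\qquad\bar\theta^\top x\ge\frac\delta4\sqrt{m/2}.$$

Since $m\ge n/3$, Equation (12) completes the proof. $\square$

So the round-by-round comparison behind Theorem 3.3 of Kakade and Ng (2004) does not extend to all dimensions. Their theorem itself follows from the usual stability argument for regularized leaders. By strong convexity, round $t$ raises $\min V$ by at least

$$\ell_{\rm MAP}-\frac{\nu^2}2f_{y_t}'(z_{\rm MAP})^2\ge\left(1-\frac{\nu^2}2\right)\ell_{\rm MAP}.$$

For $\nu\le1/2$, the cumulative MAP loss is therefore at most $\frac87\min V$ in every dimension.
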